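# When Does Gradient Alignment Find the Right Collaborators? Sharp Thresholds for CoBo

Claude

*Autonomous unpublished manuscript*

## Abstract

CoBo learns personalized models together with a collaboration graph. It keeps a link between two clients while their gradients at the midpoint of their models are aligned. Its analysis assumes that clients from different clusters are never aligned. We ask when the test actually separates them. For $\mu$-strongly convex, $L$-smooth losses, penalty $\rho$ and at most $D$ partners per client, the answer depends on $(L+2\rho D)/\mu$, with a sharp threshold at $3+2\sqrt2$. Below it, CoBo recovers the clusters from every starting model, however close the clusters are. Above it, eight clusters in the plane can keep wrong links forever. A stricter test with tolerance $M$ moves the sharp threshold to $\cot^2(\frac12\arctan M)$. Below the threshold, the averaged stochastic iterates behave to first order as if the clusters were known. Finally, for $K$ Gaussian cluster centers, large penalties are safe above dimension $2K^2\log K$ and fail below it.

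## 1 Introduction

In collaborative learning, each of $n$ clients wants to minimize its own loss $f_i:\mathbb R^d\to\mathbb R$ from noisy gradients. Partners with the same minimizer reduce a client's variance, while other partners add bias. FedAvg [2] and Ditto [3] tie all clients to one global model and cannot make this distinction. Clustering methods [4, 5] make it through an explicit clustering step.

Hashemi, He and Jaggi [1] proposed a pairwise alternative, CoBo. Linked clients pull their models towards each other. A link is strengthened or weakened according to the inner product of the two gradients at the midpoint of the two models. The method uses $O(n)$ gradients per round and does not need the number of clusters.

Their convergence theorem assumes that clients $i,k$ from different clusters satisfy

$$\|\nabla f_i(x)+\nabla f_k(x)\|^2\le\zeta_{ik}^2\le\|\nabla f_i(x)\|^2+\|\nabla f_k(x)\|^2\qquad\text{for all }x. \tag{1}$$

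This forces the inner product to be nonpositive everywhere, so the success of the test is built into the hypothesis. No pair of strongly convex losses satisfies (1), because the left side is then unbounded. Without (1), wrong links can sustain themselves. They hold the models away from their minimizers, in a region where unrelated clients appear to agree.

We ask when this feedback can defeat the test. Our contributions are the following.

- **A sharp threshold.** If $L+2\rho D<(3+2\sqrt2)\mu$, the bilevel problem has no spurious solution and CoBo finds the clusters in finitely many rounds. A regular octagon shows that the constant is optimal for every ratio $L/\mu$.
- **An optimal stricter test.** We determine the threshold for every tolerance $M\le1$. It grows like $4/M^2$, and no rule that accepts the same pairs of gradients has a larger one.
- **Stochastic gradients.** Below the threshold, learning the weights costs nothing to first order. The original test then gains less than a factor 12 over local training on isotropic quadratics, whereas the stricter test allows a speedup linear in the cluster size.
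- **Random instances.** For $K$ Gaussian centers, the behavior at large penalties has a sharp transition at $d=2K^2\log K$.

## 2 Problem formulation

Let $\theta_i$ be the minimizer of $f_i$. A *cluster* consists of all clients with a given minimizer. Write $X=(x_1,\dots,x_n)$, $\Theta=(\theta_1,\dots,\theta_n)$ and $g(X)=(\nabla f_i(x_i))_i$.

Clients may collaborate along the links of a graph $G$, which is complete in [1]. A link $ij$ has weight $w_{ij}=w_{ji}\in[0,1]$. It is *true* if $\theta_i=\theta_j$ and *false* otherwise. The oracle weights $W^\star$ are $1$ on true links and $0$ on false links. Put

$$(\mathcal L_WX)_i=\sum_jw_{ij}(x_i-x_j),\qquad \deg W=\max_i\sum_jw_{ij},$$

so that $0\preceq\mathcal L_W\preceq(2\deg W)I$.

**Outer problem: the models.** Given $W$ and a penalty $\rho>0$, the models solve

$$\min_X\ \sum_if_i(x_i)+\frac\rho2\sum_{ij\in G}w_{ij}\|x_i-x_j\|^2. \tag{2}$$

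**Inner problem: the links.** Fix a tolerance $M\in(0,1]$. Let $a$ and $b$ be the gradients of $f_i$ and $f_j$ at $(x_i+x_j)/2$. The weights solve

$$w_{ij}\in\arg\max_{w\in[0,1]}w\,s_{ij}(X),\qquad s_{ij}(X)=\tfrac14\left(M^2\|a+b\|^2-\|a-b\|^2\right). \tag{3}$$

For $M=1$ the score $s_{ij}$ equals $\langle a,b\rangle$, and (2)–(3) is the bilevel problem of [1]. For $M<1$ the score tests the collaborativeness inequality of [1] with constant $M$.

A *solution* is a pair $(X,W)$ satisfying both (2) and (3). It is *spurious* if some false link has positive weight.

### 2.1 Algorithm

The algorithm $\mathrm{CoBo}_M$ starts with all models at a point $x^0$ and all weights equal to $1$. Round $t$ has two steps.

1. Sample each link independently with probability $p$. Let $\hat s_{ij}^t$ be an unbiased estimate of $s_{ij}(X^t)$ on sampled links, and $0$ on the others. Set
$$w_{ij}^{t+1}=\operatorname{Proj}_{[0,1]}\left(w_{ij}^t+\gamma\hat s^t_{ij}\right).$$
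2. With $\xi^t$ denoting the gradient noise, set
$$X^{t+1}=X^t-\eta\left(g(X^t)+\xi^t+\rho\mathcal L_{W^{t+1}}X^t\right).$$

From independent stochastic gradients $\hat a,\hat a',\hat b,\hat b'$ at the midpoint, we form the estimate

$$\tfrac{1+M^2}2\langle\hat a,\hat b\rangle-\tfrac{1-M^2}4\left(\langle\hat a,\hat a'\rangle+\langle\hat b,\hat b'\rangle\right).$$

With $p=1/n$, a round uses fewer than $3n$ gradients on average. CoBo is the case $M=1$, $p=1/n$. We call a run *exact* if $p=1$ and there is no noise.

## 3 Theoretical results

We begin with two assumptions.

**(A1) Curvature.** Each $f_i$ is $\mu$-strongly convex and $L$-smooth.

**(A2) Collaborativeness.** On every true link and for all $x$,
$$\|\nabla f_i(x)-\nabla f_j(x)\|\le M\|\nabla f_i(x)+\nabla f_j(x)\|.$$

Assumption (A2) is taken from [1]. It holds for every $M$ when clients in a cluster share their loss. We assume nothing about false links.

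Let $\phi=\arctan M$ and

$$\tau_M=\cot^2\frac\phi2=\frac{1+\cos\phi}{1-\cos\phi}.$$

Then $\tau_1=3+2\sqrt2$ and $\tau_M>4/M^2$. When $\deg W\le D$, problem (2) has condition number at most $(L+2\rho D)/\mu$. Our main condition is

$$\frac{L+2\rho D}{\mu}<\tau_M. \tag{4}$$

**Theorem 1 (recovery).** *Assume (A1), and let $D>0$ satisfy (4).*

1. *Every solution with $\deg W\le D$ has $X=\Theta$ and is not spurious.*
2. *There is $\eta_0>0$, depending only on $\mu,L,\rho D,M$, with the following property. Assume (A2), and take an exact run with any $x^0$, any $\gamma>0$ and $\eta\le\eta_0$. Suppose that $\deg W^t\le D$ for all large $t$, as is automatic when $G$ has maximum degree at most $D$. Then for all large $t$,*
$$W^t=W^\star\qquad\text{and}\qquad\|X^{t+1}-\Theta\|\le(1-\eta\mu)\|X^t-\Theta\|.$$
3. *For $M=1$, assumption (A2) follows from (A1) and (4).*

The threshold has a geometric meaning. On each link, the two displacements from the models to their midpoint are opposite. Collect these displacements into one vector, and the midpoint gradients into another, weighting each link by $w_{ij}$. At a solution, the condition number of (2) bounds the angle between these two vectors. Below $3+2\sqrt2$ the angle is less than $45^\circ$, so the gradients of linked clients are also opposed on average.

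The next example attains this bound.

**Example (polygon).** Place $c$ clients at each vertex $u$ of a regular polygon inscribed in the unit circle. With $u^\perp$ a unit vector orthogonal to $u$, give them the loss

$$f(x)=\tfrac L2\langle x-u,u\rangle^2+\tfrac\mu2\langle x,u^\perp\rangle^2.$$

Its minimizer is $u$, and both (A1) and (A2) hold.

**Theorem 2 (sharpness).** *Let $D=2c$ and suppose that $(L+2\rho D)/\mu>\tau_M$. Take an exact run from $x^0=0$, with any $\gamma>0$ and $\eta\le1/(L+2\rho\deg W^0)$.*

1. *For some polygon and some $D$-regular graph $G$ consisting of false links, no weight ever decreases.*
2. *For $M=1$, the octagon and the complete graph, all links between adjacent vertices keep weight $1$ forever. The other false links vanish in finitely many rounds.*

*In both cases the run converges to a spurious solution with $x_i=y_*\theta_i$ for some $y_*<1$. In the second case,*
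$$y_*=\frac{L}{L+(2-\sqrt2)\rho c}.$$

Part 2 with $c=1$ shows that the constant $3+2\sqrt2$ in Theorem 1 cannot be increased, even on the complete graph. In particular, if $L/\mu\ge3+2\sqrt2$, then no positive penalty is safe for the original test.

Part 1 applies to any selection rule that does not lower a weight when the midpoint gradients satisfy $\|a-b\|\le M\|a+b\|$, since every such rule follows the same trajectory. Thus (3) has the largest threshold among these rules.

The theorem of [1] requires $\rho\ge\sqrt3L/c$. For every such penalty, the octagon gives $y_*<1/2$, so each model stops less than halfway to its minimizer. This happens already for $L=\mu$, which is a case of the quadratic example in [1]. Hypothesis (1) therefore cannot be dropped from that theorem.

**Remark (similar Hessians).** Suppose that there is a symmetric matrix $H_0\succeq mI$ such that every map $x\mapsto\nabla f_i(x)-H_0x$ is $r$-Lipschitz, with $r<m$. Then parts 1 and 2 of Theorem 1 hold with (4) replaced by
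$$m+r+2\rho D<\tau_M(m-r).$$
The smoothness constant enters only through $\eta_0$, which now also depends on $m$ and $r$ (see Appendix A.1). For quadratics with a common Hessian and $M=1$, the condition is $\rho D<(1+\sqrt2)\mu$, whatever the value of $L$.

For stochastic runs we add two assumptions.

**(A3) Noise.** Every stochastic gradient uses a fresh independent sample. Its error has mean zero and second moment at most $\sigma^2$, and is almost surely bounded by a constant.

**(A4) Hessians.** Each $f_i$ has a Lipschitz Hessian. We write $H$ for the block diagonal matrix with blocks $\nabla^2f_i(\theta_i)$.

**Theorem 3 (stochastic runs).** *Assume (A1)–(A4), and let $G$ have maximum degree at most $D$, where $D$ satisfies (4). Fix $p\in(0,1]$ and run $2T$ rounds with $\eta=\gamma=T^{-6/7}$. Let $\bar X$ and $\bar\xi$ be the averages of $X^t$ and $\xi^t$ over $T\le t<2T$. Then, as $T\to\infty$,*

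$$\mathbb E\|W^{2T}-W^\star\|^2=O(T^{-5/7}),$$

$$\mathbb E\left\|\bar X-\Theta+(H+\rho\mathcal L_{W^\star})^{-1}\bar\xi\right\|^2=O(T^{-8/7}).$$

The term $-(H+\rho\mathcal L_{W^\star})^{-1}\bar\xi$ is the leading error of averaged SGD on (2) with the oracle weights. Its mean square is $O(1/T)$, and it does not depend on the distances between clusters.

**Corollary 4.** *In Theorem 3, let $G$ be complete. For a cluster $\mathcal C$ of size $c$, put*
$$\mathcal E=\limsup_{T\to\infty}\frac Tc\sum_{i\in\mathcal C}\mathbb E\|\bar x_i-\theta_i\|^2.$$

1. *We have*
$$\mathcal E\le\frac{\sigma^2}{\mu^2}\left(\frac4c+\frac{L^2}{\rho^2c^2}\right).$$
*The choice $\rho=L$, $M^2=2\mu/(nL)$ satisfies (4) with $D=n-1$. If (A2) holds for this $M$, then $\mathcal E\le5\sigma^2/(c\mu^2)$.*
2. *If $M=1$, $c<n$, $f_i(x)=\frac\mu2\|x-\theta_i\|^2$ and the noise variance is exactly $\sigma^2$, then $\mathcal E>\sigma^2/(12\mu^2)$.*

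For the losses in part 2, local training gives $\sigma^2/\mu^2$ and pooling the cluster gives $\sigma^2/(c\mu^2)$. Under (4), the original test therefore gains only a constant factor. The stricter test gains a factor of order $c$, for any $L/\mu$, without knowing the number, sizes or separation of the clusters.

## 4 Random instances

The octagon is a planar configuration, whereas the experiments of [1] have few clusters and very large models. We now show that high dimension protects the original test, and find how much of it is needed.

Take $K$ clusters of equal size $c$, the complete graph and $M=1$. Each client has the loss $\frac12\|x-\theta\|^2$, where $\theta$ is the center of its cluster. The $K$ centers are independent $N(0,I_d)$ vectors with average $\bar\theta$. We consider exact runs from any $x^0$, with $\eta\le1/(1+2\rho n)$.

**Theorem 5 (dimension threshold).** *Let $K\to\infty$ with $d/(K^2\log K)\to\alpha\in(0,\infty)$. With probability tending to one, the centers have the following property for every $c$.*

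1. *If $\alpha>2$, then for every $\rho>0$ and all sufficiently small $\gamma$, we have $W^t=W^\star$ for all large $t$, and $X^t\to\Theta$.*
2. *If $\alpha<2$, there is a constant $C$, depending only on the centers, such that the following holds for every $\rho\ge C/c$ and all sufficiently small $\gamma$. The links of weight at least $1/2$ connect all clients at all times, and*
$$\limsup_{t\to\infty}\ \max_i\|x_i^t-\bar\theta\|\le\frac C{\rho c}.$$

How small $\gamma$ must be depends on the instance and on $\rho,\eta,x^0$. Above the threshold the penalty can be chosen freely. Below it, a large penalty leaves every client near $\bar\theta$, the FedAvg solution.

## 5 Related Work

**Clustered federated learning.** Sattler et al. [6] split clients by the cosine similarity of their gradients at a shared model. Werner et al. [5] give examples on which that method and IFCA [4] fail. They also prove a linear speedup for their own method when the separation is large relative to the noise. Sinha and Chatterjee [7] describe initializations from which greedy cluster assignment collapses. Armacki et al. [8] obtain order-optimal error by clustering local estimates at a server.

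The order $1/(cT)$ is therefore known to be attainable. Corollary 4 obtains it from pairwise updates, with no clustering step and no condition relating separation to noise.

**Learning collaboration weights.** Zantedeschi et al. [9] learn models and a graph by minimizing one joint objective. Philippenko et al. [10] and Kiselman and Levy [11] adapt directed weights, evaluating the partners' gradients at the model of the receiving client. These methods do not have the feedback through a shared midpoint that is studied here. The only earlier guarantee that we know for this feedback is that of [1], under (1). We know of no earlier threshold for it, in either the worst case or a random model.

**Operator angles and stochastic approximation.** The constant $3+2\sqrt2$ is classical. By Kantorovich's inequality, it is the condition number at which a positive definite matrix can turn a vector by $45^\circ$. See Strang [12] on Jordan products and Gustafson [13] on operator angles. Our contribution is to show that this angle governs the whole network and its dynamics, and that the bound is attained. Building a Lyapunov function from a quadratic inequality is standard in control; see [14]. The last step in the proof of Theorem 3 is the averaging argument of Polyak and Juditsky [15].

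## 6 Conclusions

Whether midpoint alignment finds the right collaborators depends, in the worst case, on the condition number of the training problem. The penalty that reduces variance also raises this condition number, and beyond $3+2\sqrt2$ wrong links can sustain themselves. A stricter test permits larger penalties. So does high dimension when the centers are random.

**Limitations.** The positive results need strong convexity, although Theorem 2 rules out a recovery guarantee for all smooth losses. On the complete graph with $M=1$ and $8\mid n$, Theorems 1 and 2 locate the critical penalty as a function of $n$ only within a factor of four. A small tolerance requires very similar losses inside each cluster. Theorem 3 is asymptotic, and its constants depend on the instance, including the separation. We report no experiments.

## References

[1] D. Hashemi, L. He, M. Jaggi. CoBo: Collaborative learning via bilevel optimization. NeurIPS, 2024. arXiv:2409.05539.

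[2] B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.

[3] T. Li, S. Hu, A. Beirami, V. Smith. Ditto: Fair and robust federated learning through personalization. ICML, 2021.

[4] A. Ghosh, J. Chung, D. Yin, K. Ramchandran. An efficient framework for clustered federated learning. NeurIPS, 2020.

[5] M. Werner, L. He, M. Jordan, M. Jaggi, S. P. Karimireddy. Provably personalized and robust federated learning. arXiv:2306.08393.

[6] F. Sattler, K.-R. Müller, W. Samek. Clustered federated learning: Model-agnostic distributed multitask optimization under privacy constraints. IEEE TNNLS, 2021.

[7] P. Sinha, S. Chatterjee. The dynamics of collapse and recovery in clustered federated learning. arXiv:2610.28565.

[8] A. Armacki, D. Bajovic, D. Jakovetic, S. Kar. A one-shot framework for distributed clustered learning in heterogeneous environments. arXiv:2209.10866.

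[9] V. Zantedeschi, A. Bellet, M. Tommasi. Fully decentralized joint learning of personalized models and collaboration graphs. arXiv:1901.08460.

[10] C. Philippenko, B. Le Bars, K. Scaman, L. Massoulié. Adaptive collaboration for online personalized distributed learning with heterogeneous clients. arXiv:2507.06844.

[11] Y. Kiselman, K. Y. Levy. SP-CACW: Convergence-aware client weighting for selfish personalized learning. arXiv:2606.29322.

[12] W. G. Strang. Eigenvalues of Jordan products. Amer. Math. Monthly 69, 1962.

[13] K. Gustafson. The angle of an operator and positive operator products. Bull. Amer. Math. Soc. 74, 1968.

[14] L. Lessard, B. Recht, A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J. Optim. 26, 2016.

[15] B. Polyak, A. Juditsky. Acceleration of stochastic approximation by averaging. SIAM J. Control Optim. 30, 1992.

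[16] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces I, 2001.

[17] B. Bollobás. Random Graphs, second edition. Cambridge University Press, 2001.

## Appendix A: Theory

Put $m=(L+\mu)/2$ and $r=(L-\mu)/2$. We use two standard consequences of (A1).

- The map $x\mapsto\nabla f_i(x)-mx$ is $r$-Lipschitz.
- A gradient step on (2) with $\eta\le1/(L+2\rho\deg W)$ is a $(1-\eta\mu)$-contraction.

When (4) holds, let $\delta$ be the midpoint of $\rho D$ and $(\tau_M\mu-L)/2$. Set $A=m+\delta$ and $B=r+\delta$. Then $(A+B)/(A-B)=(L+2\delta)/\mu<\tau_M$, which is equivalent to $B<A\cos\phi$. Hence the constants

$$\varepsilon=1-\frac{\rho D}\delta,\qquad\beta=\frac2{M^2B},\qquad\nu=\frac{A^2\cos^2\phi-B^2}{2B}$$

are positive. Writing $g=g(X)$, define

$$\Psi(X,W)=\varepsilon\|g\|^2+\rho\nu\langle X,\mathcal L_WX\rangle,\qquad\eta_0=\min\left\{\frac\varepsilon{2L},\ \frac\nu{4L\rho D},\ \frac1{L+2\rho D}\right\}.$$

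**Lemma 1.** *Assume (A1) and (4). For all $X$ and every link,*

$$\beta s_{ij}\le\frac{\|g_i\|^2+\|g_j\|^2}\delta+\langle g_i-g_j,x_i-x_j\rangle-\nu\|x_i-x_j\|^2. \tag{5}$$

*Consequently, if $\deg W\le D$, then*

$$\rho\beta\sum_{ij\in G}w_{ij}s_{ij}\le\langle g,g+\rho\mathcal L_WX\rangle-\Psi(X,W). \tag{6}$$

**Lemma 2.** *Assume (A1)–(A3), (4), $\eta\le\eta_0$ and $\deg W^{t+1}\le D$ almost surely. Define*

$$V_t=\sum_i\left(f_i(x_i^t)-f_i(\theta_i)\right)+\frac{\rho\beta\eta}{2p\gamma}\sum_{ij\text{ false}}(w_{ij}^t)^2.$$

*Then, conditionally on the history before round $t$,*

$$\mathbb E_tV_{t+1}\le V_t-\frac\eta2\mathbb E_t\Psi(X^t,W^{t+1})+\frac{Ln\sigma^2\eta^2}2+\frac{\rho\beta\eta\gamma}{2p}\sum_{ij\text{ false}}\operatorname{Var}_t(\hat s^t_{ij}).$$

### A.1 Proof of Lemma 1

Let $z=(x_i+x_j)/2$. In $\mathbb R^{2d}$, put $v=(z-x_i,z-x_j)$, $h=(g_i,g_j)$ and $q=(a,b)$. Then

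$$\|v\|^2=\tfrac12\|x_i-x_j\|^2,\qquad-2\langle h,v\rangle=\langle g_i-g_j,x_i-x_j\rangle,\qquad\|q-h-mv\|\le r\|v\|.$$

Set $y=q-Av=(q-h-mv)+(h-\delta v)$. The triangle and Cauchy–Schwarz inequalities give

$$\|y\|^2\le(r+\delta)\left(r\|v\|^2+\frac{\|h-\delta v\|^2}\delta\right)=B\left(B\|v\|^2+\frac{\|h\|^2}\delta-2\langle h,v\rangle\right).$$

Let $P$ be the orthogonal projection onto $\{(u,-u):u\in\mathbb R^d\}$. We have $Pv=v$, $\|Pq\|^2=\frac12\|a-b\|^2$ and $\|q-Pq\|^2=\frac12\|a+b\|^2$. Therefore

$$2s_{ij}=M^2\|y\|^2-\left(M^2\|Py\|^2+\|Py+Av\|^2\right)\le M^2\left(\|y\|^2-\cos^2\phi\,\|Av\|^2\right).$$

The last step minimizes the bracket over $Py$ and uses $1/(1+M^2)=\cos^2\phi$. Inserting the bound on $\|y\|^2$ and dividing by $M^2B$ gives (5).

To obtain (6), multiply (5) by $\rho w_{ij}$ and sum over the links. The first terms add up to at most $(\rho D/\delta)\|g\|^2=(1-\varepsilon)\|g\|^2$. The others add up to $\rho\langle g,\mathcal L_WX\rangle-\rho\nu\langle X,\mathcal L_WX\rangle$. ∎

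For the remark on similar Hessians, define $\delta,A,B$ using $m-r$ and $m+r$ in place of $\mu$ and $L$. Replace $mv$ by $H_0v$ and $Av$ by $(H_0+\delta I)v$, where $H_0$ acts on both blocks. The latter vector lies in the range of $P$ and has norm at least $A\|v\|$, so (5) and (6) still hold. The proofs of Lemma 2 and of parts 1 and 2 of Theorem 1 use (4) only through these inequalities.

### A.2 Proof of Lemma 2

Let $F(X)=\sum_if_i(x_i)$, $\mathcal L=\mathcal L_{W^{t+1}}$ and $\Psi=\Psi(X^t,W^{t+1})$. By the choice of $\eta_0$,

$$\frac{L\eta^2}2\|g+\rho\mathcal LX^t\|^2\le L\eta^2\left(\|g\|^2+2\rho^2D\langle X^t,\mathcal LX^t\rangle\right)\le\frac\eta2\Psi.$$

The noise $\xi^t$ has mean zero given the history and $W^{t+1}$. Smoothness of $F$ and (6) therefore give

$$\mathbb E_tF(X^{t+1})\le F(X^t)-\eta\rho\beta\,\mathbb E_t\sum_{ij\in G}w^{t+1}_{ij}s_{ij}-\frac\eta2\mathbb E_t\Psi+\frac{Ln\sigma^2\eta^2}2. \tag{7}$$

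True links have $s_{ij}\ge0$ by (A2), so we may restrict the sum to false links.

For one false link, write $w$ and $w^+$ for its two successive weights, and put $\zeta=\hat s-ps$. The projection inequality, tested at $0$, says that $w^+(w^+-w)\le\gamma\hat sw^+$. Hence

$$(w^+)^2-w^2\le2\gamma\hat sw^+-(w^+-w)^2\le2\gamma psw^++2\gamma\zeta w+\gamma^2\zeta^2.$$

Take conditional expectations, using $\mathbb E_t\zeta=0$. Multiply by $\rho\beta\eta/(2p\gamma)$, sum over the false links and add the result to (7). The terms containing $w^+s$ cancel, and the lemma follows. ∎

### A.3 Proof of Theorem 1

**Part 1.** At a solution, $g+\rho\mathcal L_WX=0$ and $w_{ij}s_{ij}\ge0$ on every link. Inequality (6) forces $\Psi=0$. Thus $g=0$, so $X=\Theta$, and $\sum w_{ij}\|\theta_i-\theta_j\|^2=0$.

**Part 2.** For an exact run and all large $t$, Lemma 2 gives
$$V_{t+1}\le V_t-\tfrac{\eta\varepsilon}2\|g(X^t)\|^2.$$
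Since $V_t\ge0$, we get $g(X^t)\to0$ and hence $X^t\to\Theta$. By (5), every false link satisfies
$$\limsup_{t\to\infty}s_{ij}(X^t)\le-\frac\nu\beta\|\theta_i-\theta_j\|^2<0.$$
Its weight therefore reaches $0$ and stays there. True links keep weight $1$ by (A2). From then on, the algorithm is gradient descent on (2) with weights $W^\star$, whose minimizer is $\Theta$.

**Part 3.** For $M=1$, condition (4) implies $r<m/\sqrt2$. Since
$$\|\nabla f_i(x)-m(x-\theta_i)\|\le r\|x-\theta_i\|,$$
the gradient at $x\neq\theta_i$ makes an angle less than $\pi/4$ with $x-\theta_i$. Two clients with the same minimizer thus have gradients with nonnegative inner product everywhere. This is (A2) for $M=1$. ∎

### A.4 Proof of Theorem 2

**The scores.** Suppose that $x_i=y\theta_i$ for all $i$, with $y\in[0,1]$. Consider two vertices at angle $2\psi\in(0,\pi]$, and choose coordinates in which they are $(\cos\psi,\pm\sin\psi)$. The midpoint of their models is $(y\cos\psi,0)$. With $U=L(1-y\cos^2\psi)$, the two gradients there are

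$$-\left(\cos\psi\,(U-\mu y\sin^2\psi),\ \ \pm\sin\psi\,(U+\mu y\cos^2\psi)\right).$$

The score is $M^2$ times the square of the first coordinate, minus the square of the second. Since $U\ge L\sin^2\psi\ge\mu y\sin^2\psi$, it has the sign of

$$S(y,\psi)=U\sin(\phi-\psi)-\mu y\sin\psi\cos\psi\cos(\phi-\psi).$$

For $\psi<\phi$, this is decreasing in $y$. At $y_*=L/(L+2\rho D\sin^2\psi)$ we have $U=y_*(L+2\rho D)\sin^2\psi$. So for $\psi<\phi$, the score is positive throughout $[0,y_*]$ whenever

$$\frac{L+2\rho D}\mu>\cot\psi\,\cot(\phi-\psi). \tag{8}$$

At $\psi=\phi/2$, the right side equals $\tau_M$.

**The graphs.** For part 1, choose integers $l,N$ such that $\psi=\pi l/N\in(0,\phi)$ is close enough to $\phi/2$ for (8) to hold. On the $N$-gon, link every client at vertex $k$ to all clients at vertices $k\pm l$. This graph is $D$-regular. For part 2, take $\psi=\pi/8$. In both cases, call a link *short* if it joins vertices at angle $2\psi$.

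**The trajectory.** We show by induction that:

- $X^t=y_t\Theta$ with $y_t\in[0,y_*]$;
- the weights depend only on the angle between the vertices;
- short links have weight $1$.

These hold at $t=0$. If they hold at time $t$, the score computation shows that the last two hold for $W^{t+1}$. By symmetry, $\mathcal L_{W^{t+1}}\Theta=\ell_t\Theta$ for a scalar $\ell_t\le2\deg W^0$. The short links contribute $2c(1-\cos2\psi)=2D\sin^2\psi$ to $\ell_t$, and all other contributions are nonnegative. Hence $X^{t+1}=y_{t+1}\Theta$, where

$$y_{t+1}=(1-\eta L-\eta\rho\ell_t)y_t+\eta L\in[\eta L,y_*].$$

This completes the induction.

On the octagon, the remaining false links have half-angle $\psi'\in[\pi/4,\pi/2]$. For these, $S(y,\psi')<0$ on the compact interval $[\eta L,y_*]$, so their weights vanish after finitely many rounds.

In both parts we eventually have $\ell_t=2D\sin^2\psi$, and so $y_t\to y_*$. The limit solves (2), and the signs found above show that it satisfies (3). Finally, $2D\sin^2(\pi/8)=(2-\sqrt2)c$. ∎

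### A.5 Proof of Theorem 3

The positive constants $C$ and $c_0$ below do not depend on $t$ or $T$, and $C$ may change from line to line. We take $T$ large. Put

$$e^t=X^t-\Theta,\qquad\omega_t=\sum_{ij\text{ false}}w_{ij}^t,\qquad\chi_t=\sum_{ij\text{ true}}(1-w_{ij}^t).$$

Since $\gamma=\eta$, the quantity $V_t$ is a fixed function $V$ of $(X^t,W^t)$, and $\|e^t\|^2+\omega_t^2\le CV_t$.

**Bounded steps.** The contraction property and the bound on the noise give $\|e^{t+1}\|\le(1-\eta\mu)\|e^t\|+C\eta$. So the models and the estimated scores are bounded by $C$. In each round, $X$ and $W$ move by at most $C\eta$.

**Fourth moments.** On a false link,
$$0<\|\theta_i-\theta_j\|^2\le3\|x_i^t-x_j^t\|^2+3\|g(X^t)\|^2/\mu^2.$$
Multiplying by $w_{ij}^{t+1}$ and summing gives $\omega_{t+1}\le C\Psi(X^t,W^{t+1})$. We also have $\omega_t\le\omega_{t+1}+C\eta$ and $V_t\le C(\|g(X^t)\|^2+\omega_t)$. Lemma 2 now yields

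$$\mathbb E_tV_{t+1}\le V_t-c_0\eta(V_t+\omega_t)+C\eta^2. \tag{9}$$

The gradient of $V$ is Lipschitz and has norm at most $C\sqrt V$. Thus $|V_{t+1}-V_t|\le C\eta\sqrt{V_t}+C\eta^2$. Expanding the square and using (9), we get

$$\mathbb E_tV_{t+1}^2\le(1-2c_0\eta)V_t^2+C\eta^2V_t+C\eta^4\le(1-c_0\eta)V_t^2+C\eta^3.$$

Because $\eta T=T^{1/7}$, it follows that $\mathbb EV_t^2\le C\eta^2$ for $t\ge T$. In particular,

$$\mathbb E\|e^t\|^4+\mathbb E\omega_t^4\le C\eta^2\qquad(t\ge T). \tag{10}$$

**False links.** Bound (10) only gives $\mathbb E\omega_t^2=O(\eta)$, which is too weak for the expansion of $\bar X$. To improve it, let $\overline{\mathbb E}$ denote the expectation averaged over $T\le t<2T$. Summing (9) over this range gives
$$\overline{\mathbb E}\omega_t\le\frac{\mathbb EV_T}{c_0\eta T}+C\eta\le C\eta.$$
By Hölder's inequality and (10),

$$\overline{\mathbb E}\omega_t^2\le(\overline{\mathbb E}\omega_t)^{2/3}(\overline{\mathbb E}\omega_t^4)^{1/3}\le C\eta^{4/3}=CT^{-8/7}. \tag{11}$$

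**True links.** Here $s_{ij}\ge0$. Since the projection is nonexpansive,
$$\mathbb E_t(1-w_{ij}^{t+1})^2\le\mathbb E_t(1-w_{ij}^t-\gamma\hat s_{ij}^t)^2\le(1-w_{ij}^t)^2+C\eta^2.$$
As $\chi_0=0$ and $\chi_t$ is bounded, we obtain

$$\mathbb E\chi_t^4\le C\,\mathbb E\chi_t^2\le C\eta^2T=CT^{-5/7}\qquad(t\le2T). \tag{12}$$

Together, (10) and (12) prove the claim about $W^{2T}$.

**Averaging.** Let $J=H+\rho\mathcal L_{W^\star}$, so that $J\succeq\mu I$. Since $\mathcal L_{W^\star}\Theta=0$, the model update reads

$$e^{t+1}=e^t-\eta(Je^t+\xi^t+\Delta^t),\qquad\Delta^t=g(X^t)-He^t+\rho(\mathcal L_{W^{t+1}}-\mathcal L_{W^\star})X^t.$$

On a true link, $x_i^t-x_j^t=e_i^t-e_j^t$. Together with (A4), this gives
$$\|\Delta^t\|\le C\left(\|e^t\|^2+\omega_t+\chi_t\|e^t\|+\eta\right).$$
By (10)–(12) and Cauchy–Schwarz,
$$\overline{\mathbb E}\|\Delta^t\|^2\le C\left(\eta^2+T^{-8/7}+\eta T^{-5/14}\right)\le CT^{-8/7}.$$

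Summing the updates gives

$$J(\bar X-\Theta)+\bar\xi=\frac{e^T-e^{2T}}{\eta T}-\frac1T\sum_{t=T}^{2T-1}\Delta^t.$$

By (10), the first term on the right has second moment at most $C/(\eta T^2)=CT^{-8/7}$. The second obeys the same bound by Jensen's inequality. Multiplying by $J^{-1}$ finishes the proof. ∎

### A.6 Proof of Corollary 4

Restrict all vectors to the cluster. There $\mathcal L_{W^\star}=cQ$, where $Q$ is the orthogonal projection that subtracts the cluster mean. By Theorem 3,
$$\mathcal E=\limsup_{T\to\infty}\frac Tc\,\mathbb E\|y\|^2,\qquad y=(H+\rho cQ)^{-1}\bar\xi.$$
The noise is uncorrelated across clients and rounds, so

$$\mathbb E\|(I-Q)\bar\xi\|^2\le\frac{\sigma^2}T,\qquad\mathbb E\|Q\bar\xi\|^2\le\frac{(c-1)\sigma^2}T. \tag{13}$$

**Part 1.** Let $\lambda=\min\{1,L/(2\rho c)\}$ and $\Lambda=I-(1-\lambda)Q$. Then

$$\langle y,\Lambda\bar\xi\rangle=\langle y,Hy\rangle-(1-\lambda)\langle Qy,Hy\rangle+\lambda\rho c\|Qy\|^2\ge\frac\mu2\|y\|^2.$$

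This is immediate if $\lambda=1$. Otherwise $\lambda\rho c=L/2$, and it follows from
$$|\langle Qy,Hy\rangle|\le\tfrac12\langle y,Hy\rangle+\tfrac L2\|Qy\|^2.$$
Hence $\|y\|\le2\|\Lambda\bar\xi\|/\mu$, and (13) gives $\mathcal E\le(4\sigma^2/\mu^2)(1/c+\lambda^2)$. For the stated parameters,
$$L+2\rho(n-1)<2nL=4\mu/M^2<\tau_M\mu.$$

**Part 2.** Now $H=\mu I$, and (13) holds with equality. Thus

$$\mathcal E=\frac{\sigma^2}{c\mu^2}+\frac{(c-1)\sigma^2}{c(\mu+\rho c)^2}\ge\frac{\sigma^2}{(\mu+\rho c)^2}.$$

Condition (4) gives $\rho c\le\rho(n-1)<(1+\sqrt2)\mu$, and $(2+\sqrt2)^2<12$. ∎

### A.7 Proof of Theorem 5

In an exact run, clients in the same cluster always have the same model and the same weights to other clusters, and true links keep weight $1$. The run is therefore that of $K$ single clients with penalty $\rho c$. We may assume $c=1$.

We use two published facts. Each holds with probability tending to one.

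- All singular values of a $K\times d$ standard Gaussian matrix with $K\le d$ lie within $2\sqrt K$ of $\sqrt d$ [16].
- For fixed $a>0$, the Erdős–Rényi graph on $K$ vertices with edge probability $K^{-a+o(1)}$ is connected if $a<1$. If $a>1$, all its components have size $O(\log K)$ [17].

**The Gram matrix.** Define $\Gamma$ by $\langle\theta_k,\theta_l\rangle=d\,(I+\Gamma)_{kl}$. The first fact gives
$$\|\Gamma\|=O(\sqrt{K/d})=o(K^{-1/2}).$$

Let $Z_{lk}$ be the $k$th coordinate of $\theta_l$ in the Gram–Schmidt basis of $\theta_1,\dots,\theta_K$. The variables $Z_{lk}$ with $k<l$ are independent standard normals, and $Z_{kk}^2$ is $\chi^2_{d-k+1}$. For $k<l$,
$$\langle\theta_k,\theta_l\rangle=Z_{kk}Z_{lk}+\sum_{j<k}Z_{kj}Z_{lj}.$$

Gaussian and chi-square tail bounds, with a union bound, show that with probability tending to one and uniformly in the indices,
$$Z_{kk}=(1+o(1))\sqrt d,\qquad|Z_{lk}|\le3\sqrt{\log K},\qquad\sum_{j<l}Z_{lj}^2\le2K.$$
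It follows that

$$K\Gamma_{kl}=\frac{Z_{lk}}{\sqrt{\alpha\log K}}+o(1)=O(1)\qquad\text{uniformly in }k<l. \tag{14}$$

For fixed $u>0$, let $\mathcal G_u$ be the graph of pairs with $Z_{lk}\ge u\sqrt{\alpha\log K}$. It is an Erdős–Rényi graph with edge probability $K^{-\alpha u^2/2+o(1)}$.

**The scores.** The minimizer of (2) is $X(W)=R\Theta$, where $R=(I+\rho\mathcal L_W)^{-1}$ is viewed as a $K\times K$ matrix. Let $\mathbf e_k$ denote the standard basis vectors. The midpoint of models $k$ and $l$ is $\sum_jz_j\theta_j$, where $z=\frac12R(\mathbf e_k+\mathbf e_l)$.

The entries of $z$ sum to $1$. They are supported on the components containing $k$ and $l$ in the graph of positive weights. If these components have $N_{kl}$ vertices in total, then $\|z\|^2\ge1/N_{kl}\ge1/K$. Therefore
$$|z^\top\Gamma z|+|z^\top\Gamma(\mathbf e_k+\mathbf e_l)|\le\|\Gamma\|(1+\sqrt{2K})\|z\|^2=o(\|z\|^2).$$
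Uniformly in $W$, we obtain

$$\frac{s_{kl}(X(W))}d=(z-\mathbf e_k)^\top(I+\Gamma)(z-\mathbf e_l)=\Gamma_{kl}+(1+o(1))\|z\|^2-z_k-z_l. \tag{15}$$

Since $z_k+z_l=2z^\top R^{-1}z\ge2\|z\|^2$, this implies

$$\frac Kd\,s_{kl}(X(W))\le K\Gamma_{kl}-(1-o(1))\frac K{N_{kl}}. \tag{16}$$

**Tracking.** Fix the centers and $\rho,\eta,x^0$. The iterates are bounded uniformly in $\gamma$, by the contraction argument in A.5. So $W$ moves by $O(\gamma)$ per round. The map $W\mapsto X(W)$ is Lipschitz, and
$$\|X^{t+1}-X(W^{t+1})\|\le(1-\eta)\|X^t-X(W^{t+1})\|.$$
Hence $\|X^t-X(W^t)\|=O((1-\eta)^t+\gamma)$, and the same bound holds for the difference of the scores.

Given any accuracy, we can thus choose $t_0$ so that the following holds for all small $\gamma$. All weights are at least $1/2$ up to time $t_0$. From $t_0$ on, the models and scores agree with those at $X(W^t)$ to the given accuracy.

**Part 1.** Choose $u<1$ with $\alpha u^2>2$. For a pair outside $\mathcal G_u$, (14) shows that the right side of (16) is at most $u-1+o(1)<0$, whatever $W$ is. By tracking, all these weights reach $0$ and stay there.

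The positive weights then lie in $\mathcal G_u$, so $N_{kl}=O(\log K)$ for every pair. For large $K$, the right side of (16) is now at most $-1$. The remaining weights therefore vanish too, and gradient descent converges to $\Theta$.

**Part 2.** Choose $u>1$ with $\alpha u^2<2$. Then $\mathcal G_u$ is connected. Let $\lambda_2>0$ be the second smallest eigenvalue of its Laplacian. If all weights on $\mathcal G_u$ are at least $1/2$, then

$$\left\|R-\tfrac1K\mathbf 1\mathbf 1^\top\right\|\le\frac2{\rho\lambda_2}. \tag{17}$$

The computation (15) also applies to $z=\mathbf 1/K$. For this $z$ and every edge of $\mathcal G_u$, it gives
$$\frac Kd\,s_{kl}=K\Gamma_{kl}-1+o(1)\ge u-1-o(1)>0.$$

By (17) and continuity, for large $\rho$ the scores $s_{kl}(X(W))$ on $\mathcal G_u$ are bounded below by a positive constant, uniformly over all such $W$. By tracking and induction, no weight on $\mathcal G_u$ decreases from $t_0$ on. So these weights stay at least $1/2$, and (17) holds at all times. Taking the tracking accuracy to be at most $1/\rho$ gives $\limsup_t\max_i\|x_i^t-\bar\theta\|\le C/\rho$. ∎
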